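# Best-of-N Precoder Probing for Rate-Splitting Multiple Access: The Optimal Sum-Rate Within a Constant in Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Wang, Mao and Shao proposed a beamforming framework for one-layer rate-splitting multiple access (RSMA) in which the base station probes $N$ precoding matrices per slot and transmits with one of them under a long-term power budget $p$. We determine the best ergodic sum-rate of this framework in i.i.d. Rayleigh fading. Optimized over all codebooks, learning policies, numbers of users and numbers of antennas, it equals $\sqrt{\kappa\ln N}+\frac{\kappa}{8r_*}\ln\ln N$ nats, up to an additive constant that depends only on $p$. Here $\kappa$ and $r_*$ are the maximum and the maximizer of $r^2/(r+(e^r-1)/p)$. A fixed codebook without a common stream attains this value with $\sqrt{\ln N}$ users and $(\ln N)^{3/2}$ antennas. For fixed $p$, the common stream of any scheme within a constant of the optimum carries only $O((\ln N)^{-1/4})$ nats. We also give a fully explicit upper bound for small $N$.**

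## I. Introduction

RSMA sends a common stream, decoded by all users, on top of the private streams of space-division multiple access (SDMA). To operate it without channel estimates, Wang *et al.* [1] let the base station (BS) probe $N$ matrices of a codebook in each slot and use the best one. They choose the probes by bandit learning and measure regret against the best policy for the given codebook. Their experiments suggest that the sum-rate benefits from more probes, more users and the common stream. Regret, however, says nothing about how good the benchmark can be. The same applies to general results on best-of-$N$ bandits [2], [3], where the arms are given.

Earlier work on the rates of such systems falls into two groups. The first analyzes particular schemes. Sharif and Hassibi [4] studied random orthonormal beams, and Choi *et al.* [5] added selection among several beam sets. Jindal [6] and Dai *et al.* [7] analyzed zero-forcing with per-user quantization, and Hao *et al.* [8] added rate splitting for two users. Ravindran and Jindal [9] optimized several schemes under a total feedback budget, using approximations and simulation. The second group proves converses. The closest is that of Bayesteh and Khandani [10], who determined the feedback needed to approach sum capacity when the array is fixed and the number of users grows.

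To our knowledge, the best sum-rate obtainable from $N$ arbitrary multiuser precoders at fixed power was not known even to first order when users and antennas are unrestricted. The difficulty is that beams may be correlated, unequal in power and arbitrarily numerous. We determine this sum-rate up to an additive constant in the Rayleigh model used for the experiments of [1]. Our results are as follows.

- **Converse**: We bound the sum-rate of every codebook and policy, uniformly in the numbers of users and antennas. The key step is a log-determinant inequality for arbitrary beams (Lemma 3).
- **Codebook Design**: A Gaussian random codebook matches the bound when the system is large enough. A target sum-rate $R$ therefore requires $\exp(R^2/\kappa-R\ln R/(2r_*)+O(R))$ probes per slot.
- **Role of Rate Splitting**: At fixed power, the rate and power of the common stream vanish in every near-optimal scheme as $N$ grows.
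- **Small Probing Budgets**: We give an explicit bound and evaluate it at the parameters of [1].

Section II states the problem and Section III constructs the codebook. Section IV gives the theorems, Section V evaluates them, and Section VI concludes. The proofs are in the appendices.

*Notation:* Rates are in nats unless stated otherwise, and $a^+=\max\{a,0\}$. The symbols $c,C$ denote positive constants that depend only on $p$ and may change between lines. Constants hidden in $O(\cdot)$ also depend only on $p$.

## II. System Model and Problem Formulation

### A. Basic Model

A BS with $L$ antennas serves $K$ single-antenna users with unit noise power. The channels $\mathbf h_k(t)\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ are independent across users and slots. A precoding matrix $\mathbf P=[\mathbf p_{\rm c},\mathbf p_1,\dots,\mathbf p_K]$ gives the signal-to-interference-plus-noise ratios (SINRs)

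$$\gamma_{{\rm c},k}=\frac{|\mathbf h_k^H\mathbf p_{\rm c}|^2}{1+\sum_{j=1}^K|\mathbf h_k^H\mathbf p_j|^2},\qquad \gamma_k=\frac{|\mathbf h_k^H\mathbf p_k|^2}{1+\sum_{j\ne k}|\mathbf h_k^H\mathbf p_j|^2}.$$

The rates are

$$R_{\rm c}=\min_k\ln(1+\gamma_{{\rm c},k}),\quad R_k=\ln(1+\gamma_k),\quad R_{\rm p}=\sum_kR_k,\quad R=R_{\rm c}+R_{\rm p}.$$

The powers are $q_{\rm c}=\|\mathbf p_{\rm c}\|^2$, $q_k=\|\mathbf p_k\|^2$, $q=\sum_kq_k$ and $P=q_{\rm c}+q$.

### B. The Sensing and Transmission Phases

A *scheme* consists of $K$, $L$, a finite codebook and a policy. In each slot the policy first selects at most $N$ codewords, using the past and private randomness. It then transmits with one of them. In [1] this is the probed codeword with the largest sum-rate. Our construction uses that rule, while our converses allow any rule, even one that sees the current channels exactly. A scheme must satisfy

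$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[P(t)]\le p.\tag{1}$$

### C. Problem Formulation

A bar denotes a long-run average for the transmitted codeword, as in $\bar R=\lim\frac1T\sum_{t<T}\mathbb E[R(t)]$. If the limits do not exist, take any sequence of horizons along which all the averages under consideration converge. Our statements hold for every such sequence. The problem is to find

$$V(N,p)=\sup\{\bar R:\text{ schemes with at most $N$ probes per slot that satisfy (1)}\}.$$

## III. Codebook Design

### A. The Operating Point

Define

$$f(r)=r+\frac{e^r-1}{p},\qquad \kappa=\max_{r>0}\frac{r^2}{f(r)}.$$

The following heuristic motivates these quantities. With $n$ orthogonal beams of power $p/n$, one user exceeds rate $r$ with probability $e^{r-nf(r)}$ [4]. All $n$ users do so about once in $e^{n^2f(r)}$ independent probes. This suggests maximizing $nr$ subject to $n^2f(r)\le\ln N$.

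To identify the maximizer, let $g(r)=\sqrt{e^r-1}/r$. Then

$$(\ln g)''=\frac1{r^2}-\frac1{8\sinh^2(r/2)}\ge\frac1{2r^2},$$

so $g''>0$. Hence $f(r)/r^2=g(r)^2/p+1/r$ is strictly convex, and it diverges at $0$ and $\infty$. Its unique minimizer $r_*$ satisfies

$$\frac{2g(r_*)g'(r_*)}p=\frac1{r_*^2},\qquad\text{equivalently}\qquad e^{r_*}-\frac{2(e^{r_*}-1)}{r_*}=p.\tag{2}$$

Since $(e^r-1)/r\ge e^{r/2}$, equation (2) forces $r_*>1$. Put

$$f_*=f(r_*)=\frac{r_*^2}\kappa>1,\qquad \Phi=\sqrt{\kappa\ln N}+\frac{\kappa}{8r_*}\ln\ln N.$$

### B. Gaussian Probing

The scheme uses Gaussian codewords, as do the experiments of [1], but activates only $n$ private streams. Appendix D specifies $n$, which is close to $\sqrt{\ln N/f_*}$ for large arrays.

**Algorithm 1** Gaussian Probing

1. Draw $N$ matrices of size $L\times n$ with i.i.d. zero-mean complex Gaussian entries, and scale each to power $p$.
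2. Use their columns as the private beams of users $1,\dots,n$. Set all other beams, including $\mathbf p_{\rm c}$, to zero.
3. In every slot, probe these $N$ matrices and transmit with the one that has the largest sum-rate.

## IV. Performance Analysis

In Theorems 1–3, $p>0$ is fixed and $N\ge3$.

### A. The Optimal Sum-Rate

**Theorem 1:** For all $K$ and $L$, every scheme satisfies $\bar R\le\Phi+C$.

**Theorem 2:** If $K\ge\sqrt{\ln N}$, then for some $n\le K$ and some realization of the codebook, Algorithm 1 achieves

$$\bar R\ge\Phi-C\left(1+\frac{(\ln N)^{3/4}}{\sqrt L}\right).$$

*Remark 1:* Together the theorems give

$$V(N,p)=\sqrt{\kappa\ln N}+\frac{\kappa}{8r_*}\ln\ln N+O(1).$$

An array with $L\ge(\ln N)^{3/2}$ attains this value, and $L/\sqrt{\ln N}\to\infty$ suffices for the leading term. By inversion, the least $N$ with $V(N,p)\ge R$ satisfies, as $R\to\infty$,

$$\ln N=\frac{R^2}\kappa-\frac{R\ln R}{2r_*}+O(R).$$

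*Remark 2:* Theorem 1 also holds for independent channels $\mathbf h_k\sim\mathcal{CN}(\mathbf 0,\beta_k\boldsymbol\Sigma)$ with $\beta_k\le1$ and $\boldsymbol\Sigma\preceq\mathbf I$. Indeed, all SINRs increase with $\beta_k$, and $\boldsymbol\Sigma^{1/2}$ can be absorbed into the codewords without raising their power. With $N=2^b$, the theorem covers any system whose codeword is chosen from $b$ bits of feedback in total. As in [1], the assignment of beams to users is part of the codeword. A scheduler that reassigns beams after the feedback, as in [4], effectively enlarges $N$.

### B. The Common Stream

**Theorem 3:** If a scheme satisfies $\bar R\ge\Phi-\Delta$ with $\Delta\ge0$, then

$$\bar R_{\rm c}\le\frac{C(1+\Delta)}{(\ln N)^{1/4}},\qquad \bar q_{\rm c}\le\frac{C(1+\Delta)}{(\ln N)^{1/2}}.$$

*Remark 3:* Near-optimal RSMA thus reduces to SDMA as $N$ grows, even with perfect interference cancellation. The reduction studied in [11] is caused by imperfect cancellation instead. Theorem 3 does not exclude gains from RSMA when $K$ or $L$ is too small to approach $\Phi$, or when $p$ grows with $N$.

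### C. An Explicit Bound

**Theorem 4:** Let $p_T=\frac1T\sum_{t<T}\mathbb E[P(t)]$. For all $N,K,L,T\ge1$, every codebook and policy satisfy

$$\frac1T\sum_{t<T}\mathbb E[R(t)]\le\ln N+\ln\big(1+(1+p_T)\ln(1+p_T)\big).$$

## V. Numerical Results

The following values come from solving (2). No simulation is involved.

| $p$ | $r_*$ | $\kappa$ | $\kappa/(8r_*)$ |
|---|---|---|---|
| 1 | 2 | $4/(e^2+1)\approx0.48$ | 0.030 |
| 20 | 3.74 | 2.41 | 0.081 |
| 100 | 5.10 | 3.86 | 0.095 |

We have not computed the constants in Theorems 1–3, so for small $N$ we use Theorem 4. The default setting of [1] has $N=3$, $p=20$ and codeword powers at most 28. For any number of users, the bound is 7.61 bits at average power 20 and 8.21 bits at power 28.

The sum-rates reported in [1] include 7.80 bits for $K=4$, and 8.80 and 9.31 bits for $K=6$ and $K=8$. The last two exceed even the second bound, so they cannot be expected rates in the stated setting. A different normalization in the experiments could explain the discrepancy.

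## VI. Conclusion

For one-layer RSMA in i.i.d. Rayleigh fading, we determined the best sum-rate of $N$-matrix probing up to a constant that depends only on the power. With enough users and antennas, neither learning, power control nor rate splitting improves on a fixed SDMA codebook by more than that constant. The converse concerns the rates of Section II and is not a capacity bound for arbitrary coding. Multi-layer splitting and the optimum for small arrays remain open.

## Appendix A: Three Lemmas

Write $B=\ln N$. The first lemma is the standard exponential-moment bound for a selection.

**Lemma 1:** Let $Z$ be a function of a codeword and the current channels, with $\mathbb Ee^Z\le1$ for each fixed codeword. Then $\mathbb EZ\le B$ for the transmitted codeword in every slot.

*Proof:* The probed list is independent of the current channels. Bounding $e^Z$ by its sum over the list gives $\mathbb Ee^Z\le N$. Apply Jensen's inequality. ∎

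The next lemma uses the quadratic-form method of [12]. Its logarithmic counterpart is Hamdi's formula [13].

**Lemma 2:** Let $\mathbf A\succeq0$ and $\mathbf a$ be fixed, let $\mathbf h\sim\mathcal{CN}(\mathbf 0,\mathbf I)$, and put

$$\gamma=\frac{|\mathbf h^H\mathbf a|^2}{1+\mathbf h^H\mathbf A\mathbf h},\qquad x(s)=s\,\mathbf a^H(\mathbf I+s\mathbf A)^{-1}\mathbf a.$$

For $\lambda>0$,

$$\mathbb E(1+\gamma)^\lambda=1+\lambda\int_0^\infty(1+x(s))^{\lambda-1}\frac{x(s)e^{-s}}{s\det(\mathbf I+s\mathbf A)}\,ds.$$

*Proof:* Assume $\mathbf a\ne\mathbf 0$. Then $x'(s)=\mathbf a^H(\mathbf I+s\mathbf A)^{-2}\mathbf a>0$. Fix $s>0$, write $x=x(s)$, and let $\mathbf F=(s/x)\mathbf a\mathbf a^H-s\mathbf A$. The event $\gamma>x$ is the event $\mathbf h^H\mathbf F\mathbf h>s$.

The vector $(\mathbf I+s\mathbf A)^{-1}\mathbf a$ is an eigenvector of $\mathbf F$ with eigenvalue 1. The quadratic form of $\mathbf F$ is nonpositive on $\mathbf a^\perp$, so the other eigenvalues are $-b_j\le0$. The squared moduli of the coordinates of $\mathbf h$ in an eigenbasis are independent unit exponentials. Hence $\Pr(\gamma>x)=e^{-s}/\prod_j(1+b_j)$.

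Differentiating

$$\det(\zeta\mathbf I-\mathbf F)=\det(\zeta\mathbf I+s\mathbf A)\Big(1-\frac sx\mathbf a^H(\zeta\mathbf I+s\mathbf A)^{-1}\mathbf a\Big)$$

at $\zeta=1$ gives $\prod_j(1+b_j)=\det(\mathbf I+s\mathbf A)\,sx'(s)/x$.

By Cauchy–Schwarz, $\gamma\le x(\|\mathbf h\|^2)$, so the tail of $\gamma$ vanishes beyond the range of $x(\cdot)$. Substitute $y=x(s)$ in $\mathbb E(1+\gamma)^\lambda=1+\lambda\int_0^\infty(1+y)^{\lambda-1}\Pr(\gamma>y)\,dy$. ∎

For fixed private beams, define

$$\mathbf Q=\sum_k\mathbf p_k\mathbf p_k^H,\qquad \mathbf Q_k=\mathbf Q-\mathbf p_k\mathbf p_k^H,$$

$$x_k(s)=s\,\mathbf p_k^H(\mathbf I+s\mathbf Q_k)^{-1}\mathbf p_k,\qquad D(s)=\ln\det(\mathbf I+s\mathbf Q).$$

The function $x_k(s)$ is nondecreasing, while $x_k(s)/s$ is nonincreasing and at most $q_k$. Since $\det(\mathbf I+s\mathbf Q_k)=e^{D(s)}/(1+x_k(s))$, Lemma 2 gives

$$\mathbb Ee^{\lambda R_k}\le1+\lambda q_k\int_0^\infty(1+x_k(s))^\lambda e^{-D(s)-s}\,ds.\tag{3}$$

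**Lemma 3:** Let $\mathcal A$ be a nonempty set of users with nonzero beams. Choose any $s_k>0$ for $k\in\mathcal A$, and put $r_k=\ln(1+x_k(s_k))$. Then

$$\sum_{k\in\mathcal A}D(s_k)\ge\frac{\big(\sum_{k\in\mathcal A}r_k\big)^3}{\sum_{k\in\mathcal A}r_k^2}.$$

*Proof:* The Sherman–Morrison formula gives $sD'(s)=\sum_jx_j(s)/(1+x_j(s))$, which is the Gaussian-input case of the I-MMSE identity [14]. Thus $D=\sum_jD_j$, where

$$D_j(s)=\int_0^s\frac{x_j(\sigma)}{1+x_j(\sigma)}\frac{d\sigma}\sigma\ge0.$$

For $j\in\mathcal A$, write $\xi_j=x_j(s_j)$. Take $0<y\le\xi_j$ and put $\sigma_j=s_jy/\xi_j$. The two monotonicity properties of $x_j$ imply $x_j(\sigma)\ge y\min\{1,\sigma/\sigma_j\}$. Consequently, for every $s>0$,

$$D_j(s)\ge\ln(1+y)+\frac y{1+y}\ln\frac{s\xi_j}{s_jy}.\tag{4}$$

For $s\ge\sigma_j$, this follows by integration. For $s<\sigma_j$, integration gives $D_j(s)\ge\ln(1+ys/\sigma_j)$. That function is convex in $\ln s$, and the right side of (4) is its tangent at $s=\sigma_j$.

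Now take $j,k\in\mathcal A$ with $r_j\le r_k$, and apply (4) to both users with $y=\xi_j$. The terms in $\ln(s_j/s_k)$ cancel, leaving

$$\begin{aligned}D_j(s_k)+D_k(s_j)&\ge2r_j+(1-e^{-r_j})\ln\frac{\xi_k}{\xi_j}=2r_j+\int_{r_j}^{r_k}\frac{1-e^{-r_j}}{1-e^{-r}}\,dr\\&\overset{(a)}\ge2r_j+r_j\ln\frac{r_k}{r_j}\overset{(b)}\ge\frac{4r_jr_k}{r_j+r_k}.\end{aligned}$$

Here (a) holds because $(1-e^{-r})/r$ decreases, and (b) uses $\ln z\ge2(z-1)/(z+1)$ for $z\ge1$. Summing over ordered pairs gives

$$\sum_{k\in\mathcal A}D(s_k)\ge\sum_{j,k\in\mathcal A}r_jr_k\,\frac2{r_j+r_k}.$$

Jensen's inequality for $z\mapsto1/z$, with weights proportional to $r_jr_k$, completes the proof. ∎

## Appendix B: Exponential Moment of the Private Sum-Rate

Put $w_*=\sqrt{e^{r_*}-1}$ and $\beta=2w_*/p$. The vector $\mathbf u$ below will later be the direction of the common beam.

**Lemma 4:** There is $C_1=C_1(p)$ with the following property. For real $m\ge1$, set

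$$\lambda=\frac{2mr_*}\kappa,\qquad \mu=\frac{m^2w_*^2}p+\frac m2\ln m+C_1m.$$

For every fixed precoder and every fixed $\mathbf u$ with $\|\mathbf u\|\in\{0,1\}$,

$$\ln\mathbb E\exp\Big(\lambda R_{\rm p}+\frac12\sum_k|\mathbf h_k^H\mathbf u|^2\Big)\le K\|\mathbf u\|\ln2+m^2r_*+\frac{\mu q}p+C_1m.$$

*Proof:* **Changing the measure.** Let $\boldsymbol\Sigma=(\mathbf I-\frac12\mathbf u\mathbf u^H)^{-1}=\mathbf I+\mathbf u\mathbf u^H$. Absorbing the quadratic terms into the Gaussian densities shows that the expectation equals $2^{K\|\mathbf u\|}\mathbb Ee^{\lambda\tilde R_{\rm p}}$. Tildes refer to the beams $\tilde{\mathbf p}_k=\boldsymbol\Sigma^{1/2}\mathbf p_k$, whose powers are at most $2q_k$.

We have $\tilde x_k(s)=s\,\mathbf p_k^H(\mathbf I+s\mathbf Q_k-\frac12\mathbf u\mathbf u^H)^{-1}\mathbf p_k$. Define

$$\phi_k(s)=\mathbf u^H(\mathbf I+s\mathbf Q)^{-1}\mathbf p_k,\qquad \pi_k=\sup_{s>0}s|\phi_k(s)|^2.$$

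Two applications of Sherman–Morrison give

$$\tilde x_k\le x_k+s|\mathbf u^H(\mathbf I+s\mathbf Q_k)^{-1}\mathbf p_k|^2=x_k+(1+x_k)^2s|\phi_k|^2.$$

With $y=sq_k$, it follows that

$$\tilde x_k(s)\le\min\{2y,\;y+(1+y)^2\pi_k\}.\tag{5}$$

Moreover, $(s|\phi_k|^2)'\le2|\phi_k|^2+s^2|\phi_k'|^2$, and

$$\sum_ks^2|\phi_k'|^2=s^2\mathbf u^H\mathbf Q^3(\mathbf I+s\mathbf Q)^{-4}\mathbf u\le\mathbf u^H\mathbf Q(\mathbf I+s\mathbf Q)^{-2}\mathbf u=\sum_k|\phi_k|^2.$$

The right side integrates to at most 1 over $s>0$. Therefore

$$\sum_k\pi_k\le3.\tag{6}$$

**Separating the users.** Define

$$\ell(r)=r\,[g(r_*)+g'(r_*)(r-r_*)],\qquad v(y)=\ell(\ln(1+y))^+.$$

By (2), $\beta g'(r_*)=1/r_*$. Also $\beta g(r_*)=2r_*/\kappa-2$. Hence

$$m\beta\ell(r)=(\lambda-3m)r+mr^2/r_*.$$

For $S_1,S_2>0$, the AM–GM inequality gives $S_1^3/S_2+mS_2/r_*+m^2r_*\ge3mS_1$. Take $S_i=\sum_{k\in\mathcal A}r_k^i$ with $r_k=\ln(1+\tilde x_k(s_k))$. Lemma 3 for the beams $\tilde{\mathbf p}_k$ then yields

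$$\sum_{k\in\mathcal A}\big[\lambda r_k-\tilde D(s_k)\big]\le m^2r_*+m\beta\sum_{k\in\mathcal A}v(\tilde x_k(s_k)).\tag{7}$$

This also holds when $\mathcal A$ is empty.

The users' rates are independent for a fixed precoder. Multiply the bounds (3), expand the product as a sum over subsets $\mathcal A$, apply (7) inside each integral, and factor again. The result is

$$\mathbb Ee^{\lambda\tilde R_{\rm p}}\le e^{m^2r_*}\prod_kF_k,\qquad F_k=1+2\lambda q_k\int_0^\infty e^{m\beta v(\tilde x_k(s))-s}\,ds.\tag{8}$$

**Bounding $v$.** The function $\ell$ is a convex quadratic with $\ell(0)=0$. Thus $v$ is nondecreasing and Lipschitz, with $v(0)=0$ and $v(y)=O(\ln^2y)$ at infinity.

If $r=\ln(1+w^2)$ and $w>0$, then $w=rg(r)$. So $w-\ell(r)$ is $r$ times the gap between $g$ and its tangent at $r_*$. Since $g''>0$, the function $w-v(w^2)$ is positive except at $w_*$, where it vanishes exactly to second order. It is asymptotic to $w$ at both $0$ and $\infty$. Hence

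$$v(w^2)\le w-c\,d(w),\qquad d(w)=\min\{w,(w-w_*)^2\},$$

for some $c\le1/2$. With $w=\sqrt{sq_k}$, we deduce

$$v(\tilde x_k(s))\le w-c\,d(w)+C\pi_k.\tag{9}$$

For $w$ above a constant, this follows from the first bound in (5) and $v(2w^2)\le w/2$. For smaller $w$, it follows from the second bound in (5) and the Lipschitz property.

**Bounding $F_k$.** Put $z=mq_k/p$. We claim that

$$\ln F_k\le z\Big(\frac{mw_*^2}p+\frac12\ln m+C\Big)+Cm\pi_k.\tag{10}$$

By (5) and the Lipschitz property, $m\beta v(\tilde x_k(s))\le Czs$. Choose $z_0\in(0,1)$ so that this is at most $s/2$ when $z\le z_0$. In that case $F_k\le1+4\lambda q_k\le e^{Cz}$, which gives (10).

For $z>z_0$, substitute $s=w^2/q_k$ and complete the square:

$$m\beta w-s=\frac{mw_*^2z}p-\frac{m(w-w_*z)^2}{pz}.$$

By (9),

$$F_k\le1+4\lambda\,e^{mw_*^2z/p+Cm\pi_k}\int_0^\infty w\exp\Big(-m\Big[c\beta d(w)+\frac{(w-w_*z)^2}{pz}\Big]\Big)dw.$$

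Let $\delta=(1-z)^+$. For some $c'=c'(p)>0$,

$$\frac{c\beta}2d(w)+\frac{(w-w_*z)^2}{pz}\ge c'\delta^2.$$

To see this, assume $z<1$. If $|w-w_*z|\ge w_*z_0\delta/2$, the second term suffices. Otherwise $w\ge w_*z_0/2$ and $w_*-w\ge w_*\delta/2$, so the first term suffices.

The remaining integral satisfies $\int_0^\infty we^{-mc\beta d(w)/2}dw\le C/\sqrt m$, as one sees by treating the two terms in the definition of $d$ separately. Thus

$$F_k\le e^{mw_*^2z/p+Cm\pi_k}\big(1+C\sqrt m\,e^{-c'm\delta^2}\big).$$

Since $\frac\delta2\ln m-c'm\delta^2\le(\ln m)^2/(16c'm)\le C$, the last factor is at most $Cm^{z/2}$. As $z>z_0$, the constant can be absorbed into $e^{Cz}$. This proves (10).

Summing (10) over $k$ and using (6) and (8) proves the lemma. ∎

## Appendix C: Proofs of Theorems 1 and 3

Set $m=\sqrt{B/f_*}$, so that $mr_*=\sqrt{\kappa B}$. We may assume that $m$ exceeds a large constant $m_0(p)$. Indeed, a scheme with fewer probes is also admissible for a larger $N$. For bounded $N$ its rate is therefore bounded, and both theorems follow by enlarging $C$.

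For each codeword, let $\mathbf u_{\rm c}=\mathbf p_{\rm c}/\|\mathbf p_{\rm c}\|$, or a fixed unit vector if $\mathbf p_{\rm c}=\mathbf 0$. Put $X=\min_k|\mathbf h_k^H\mathbf u_{\rm c}|^2$, so that $R_{\rm c}\le\ln(1+q_{\rm c}X)$. Fix $\epsilon\in(0,1)$ with

$$2\epsilon\ln\big(1+2\sqrt{pf_*}/\epsilon\big)\le r_*/4.$$

**The case $K\ge\epsilon m$.** Since $m^2r_*+m^2w_*^2/p=B$ and $2B=\lambda mr_*$, there is $C_2=C_2(p)$ such that

$$B+m^2r_*+\mu+C_1m=2B+\frac m2\ln m+2C_1m\le\lambda(\Phi+C_2).$$

Put $G=\Phi+C_2-\bar R_{\rm p}$. Apply Lemma 1 to the exponent in Lemma 4 minus the right side of that lemma. Average over time and use $\bar q\le p-\bar q_{\rm c}$. The choices $\mathbf u=\mathbf 0$ and $\mathbf u=\mathbf u_{\rm c}$ give, respectively,

$$\frac{\mu\bar q_{\rm c}}p\le\lambda G,\qquad \frac K2\bar X-K\ln2\le\lambda G.$$

Hence $G\ge0$, $\bar q_{\rm c}\le CG/m$ and $\bar X\le2+CG$. By $\ln(1+a)\le\sqrt a$ and Cauchy–Schwarz,

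$$\bar R_{\rm c}\le\sqrt{\bar q_{\rm c}\bar X}\le\frac{C(1+G)}{\sqrt m}\le\frac{1+G}2,$$

where the last step uses $m\ge m_0$. Therefore

$$\bar R\le\Phi+C_2+\frac12-\frac G2,$$

which proves Theorem 1. If $\bar R\ge\Phi-\Delta$, then $G\le2\Delta+2C_2+1$. The bounds on $\bar R_{\rm c}$ and $\bar q_{\rm c}$ then give Theorem 3.

**The case $K<\epsilon m$.** Let $Y=\sum_{k:q_k>0}|\mathbf h_k^H\mathbf p_k|^2/q_k$. For a fixed codeword, $\mathbb Ee^{Y/2}\le2^K$ and $\mathbb Ee^{X/2}\le2$. Since $K\le B$, Lemma 1 gives $\bar X,\bar Y\le4B$.

Use $\ln(1+a)\le2\ln(1+\sqrt a)$, then Jensen and Cauchy–Schwarz over users, channels and time. This yields

$$\bar R_{\rm p}\le2K\ln\Big(1+\frac{2\sqrt{pB}}K\Big)\le\frac{mr_*}4,\qquad \bar R_{\rm c}\le2\ln\big(1+2\sqrt{pB}\big)\le\sqrt m\le\frac{mr_*}4.$$

The first chain uses monotonicity in $K$ and the choice of $\epsilon$. The second uses $m\ge m_0$.

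Thus $\bar R\le mr_*/2\le\Phi/2$, which proves Theorem 1. If $\bar R\ge\Phi-\Delta$, then $\Delta\ge mr_*/2$. Theorem 3 follows from $\bar R_{\rm c}\le\sqrt m$ and $\bar q_{\rm c}\le p$. ∎

## Appendix D: Proof of Theorem 2

**An ideal probe.** For an $n\times n$ matrix $\mathbf Z$, let

$$S(\mathbf Z)=\sum_{k=1}^n\ln\Big(1+\frac{|Z_{kk}|^2}{1+\sum_{j\ne k}|Z_{kj}|^2}\Big).$$

Suppose that the entries are i.i.d. $\mathcal{CN}(0,p/n)$. The summands are independent with tail $e^{r-nf(r)}$. Their density is $(nf'(r)-1)e^{r-nf(r)}\ge(n/p)e^{-nf(r)}$.

Write the summands as $r_*+\delta_k$, and consider the region

$$|\delta_k|\le n^{-1/2}\ \text{ for all }k,\qquad -1\le\sum_k\delta_k\le0.$$

Under the uniform law on the cube, $\sum_k\delta_k$ is symmetric with variance $1/3$. By Chebyshev's inequality, the region has volume at least $\frac13(2/\sqrt n)^n$. On this region, Taylor's formula and $f'(r_*)>0$ give $n\sum_kf(r_*+\delta_k)\le n^2f_*+Cn$. Hence, for some $C_3=C_3(p)>0$,

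$$\Pr\big(S(\mathbf Z)\ge nr_*-1\big)\ge\exp\Big(-n^2f_*+\frac n2\ln n-C_3n\Big).\tag{11}$$

**Parameters.** Set

$$m=\sqrt{B/f_*},\qquad \eta=\sqrt{200f_*m/L},\qquad \Lambda=1+\eta m,\qquad b=4C_3+26,$$

$$n=\Big\lfloor m+\frac{\ln m}{4f_*}-b\Lambda\Big\rfloor.$$

It suffices to achieve $\Phi-C\Lambda$. If $m$ is bounded or $\eta>1/(4b)$, this target is nonpositive for large $C$, and we take $n=1$ instead. Otherwise, for large $m$, we have $m/2\le n\le2m$ and $n\le m\sqrt{f_*}\le K$.

The definition of $n$ gives $m-n\le2b\Lambda$ and

$$f_*(n^2-m^2)\le\frac{n+m}4\ln m-bf_*m\Lambda.$$

Also $\frac n2\ln n\ge\frac n2\ln m-n$. Using $\ln m\le m$ and $f_*>1$, we obtain

$$\begin{aligned}n^2f_*-\frac n2\ln n+C_3n+3\eta n^2-B&\le\frac{m-n}4\ln m-bf_*m\Lambda+(2C_3+12)m\Lambda\\&\le\Big(-\frac b2+2C_3+12\Big)m\Lambda\le-m.\end{aligned}\tag{12}$$

**A finite array.** Let $\mathbf H=[\mathbf h_1,\dots,\mathbf h_n]$ and $\mathbf W=\mathbf H^H\mathbf H/L$. We use two standard facts.

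- By Chernoff's bound, the mean of $M$ independent unit exponentials deviates from 1 by more than $\delta\le1$ in a given direction with probability at most $e^{-M\delta^2/4}$.
- The unit sphere of $\mathbb C^n=\mathbb R^{2n}$ has a $1/4$-net of at most $81^n$ points. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on this net [15, Lemmas 5.2 and 5.4].

They give $\Pr(\|\mathbf W-\mathbf I\|>\eta)\le2\cdot81^ne^{-L\eta^2/16}\le e^{-m}$.

Draw the unscaled codewords $\mathbf G_1,\dots,\mathbf G_N$ with entry variance $p/((1-\eta)nL)$. Given $\mathbf H$, the columns of $\mathbf H^H\mathbf G_i$ are independent with law $\mathcal{CN}(\mathbf 0,\frac p{n(1-\eta)}\mathbf W)$. If $\|\mathbf W-\mathbf I\|\le\eta$, then

$$\mathbf I\preceq\frac{\mathbf W}{1-\eta}\preceq\frac{1+\eta}{1-\eta}\mathbf I\preceq e^{3\eta}\mathbf I.$$

The density of $\mathbf H^H\mathbf G_i$ is then at least $e^{-3\eta n^2}$ times that of $\mathbf Z$ at every point. By (11) and (12), each codeword independently reaches $nr_*-1$ with conditional probability at least $e^m/N$. The probability that none does is at most $\exp(-e^m)\le e^{-m}$.

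**Normalizing the power.** The probability that some $\|\mathbf G_i\|_F^2$ exceeds $p(1+\eta)/(1-\eta)$ is at most

$$Ne^{-nL\eta^2/4}\le Ne^{-25f_*m^2}\le e^{-m}.$$

Outside this event, scaling to power $p$ multiplies every SINR by at least $e^{-3\eta}$. So with probability at least $1-3e^{-m}$, the best codeword has sum-rate at least $nr_*-1-3\eta n$.

Since $r_*/f_*=\kappa/r_*$, the expected best sum-rate is at least

$$mr_*+\frac\kappa{4r_*}\ln m-C\Lambda\ge\Phi-C\Lambda.$$

Some realization of the codebook does at least as well as this average. It uses power exactly $p$ in every slot. ∎

## Appendix E: Proof of Theorem 4

Let $\psi(a)=\ln(1+a)/a$, with $\psi(0)=1$. Integration by parts and Jensen's inequality give $\int_0^\infty e^{-s}(1+sa)^{-1}ds\le\psi(a)$. Since $\det(\mathbf I+s\mathbf A)\ge1+s\operatorname{tr}\mathbf A$, Lemma 2 with $\lambda=1$ yields

$$\mathbb E\frac{|\mathbf h^H\mathbf a|^2}{1+\mathbf h^H\mathbf A\mathbf h}\le\|\mathbf a\|^2\psi(\operatorname{tr}\mathbf A).\tag{13}$$

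Fix a codeword with $q>0$ and put $\theta_k=q_k/q$. Bernoulli's inequality $(1+\sigma)^{1-\theta_k}\le1+(1-\theta_k)\sigma$ gives

$$q_k\psi(q-q_k)=\int_0^q\frac{\theta_k\,d\sigma}{1+(1-\theta_k)\sigma}\le(1+q)^{\theta_k}-1.\tag{14}$$

By (13) and (14), $\mathbb Ee^{R_k}\le(1+q)^{\theta_k}$. Also $\gamma_{{\rm c},k}e^{R_k}=|\mathbf h_k^H\mathbf p_{\rm c}|^2/(1+\mathbf h_k^H\mathbf Q_k\mathbf h_k)$, whose mean is at most $q_{\rm c}\psi(q-q_k)$.

Using $e^{R_{\rm c}}\le1+\sum_k\theta_k\gamma_{{\rm c},k}$, independence and (14), we get

$$\begin{aligned}\mathbb Ee^R&\le1+q+q_{\rm c}\sum_k\theta_k\psi(q-q_k)(1+q)^{1-\theta_k}\\&\le1+q+\frac{q_{\rm c}(1+q)}q\sum_k\big(1-(1+q)^{-\theta_k}\big)\\&\le1+q+q_{\rm c}(1+q)\psi(q).\end{aligned}$$

The last bound also holds for $q=0$. The function $(1+q)\psi(q)$ is increasing and at least 1, so

$$\mathbb Ee^R\le\Psi(P),\qquad\text{where }\Psi(P)=1+(1+P)\ln(1+P).$$

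Finally, $\ln\Psi$ is concave, because

$$\Psi\Psi''=\frac1{1+P}+\ln(1+P)\le\big(1+\ln(1+P)\big)^2=(\Psi')^2.$$

Apply Lemma 1 to $Z=R-\ln\Psi(P)$, average over the slots, and use Jensen's inequality. ∎
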